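# Incentive-aware Contextual Auctions with Affiliated Market Noise: The Minimax Regret for Every Number of Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller repeatedly auctions items described by public contexts to $N$ strategic buyers who discount the future. Each valuation is a buyer-specific linear function of the context plus noise. The noise is correlated across buyers: its unknown density is affiliated in the sense of Milgrom and Weber, is bounded above and below, and need not be smooth. We measure regret against the best deterministic dominant-strategy auction for each context, and determine the minimax rate up to logarithmic factors for every fixed $N$. It is $T^{1/2}$ for two buyers, $T^{2/3}$ for three, and $T^{N/(N+2)}$ for $N\ge4$. Without affiliation, regret can be linear. The same proofs determine the sample complexity of optimal auctions for these distributions. If the correlation comes from a hidden common shock, regret $\widetilde O(T^{2/3})$ is attainable for every $N$. If the noise is independent, we obtain $\widetilde O(\sqrt T)$ against Myerson's auction. This resolves the case of heterogeneous buyers left open by Golrezaei, Jaillet and Liang.

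## 1. Introduction

We ask how quickly a seller can learn the revenue-optimal auction when her description of the items is incomplete. An ad exchange sees some features of an impression, but advertisers also respond to features that it does not see. The unexplained parts of their valuations are then positively correlated, and each bid carries information about how to price the other buyers. Auction theory has modeled such correlation by *affiliation* since Milgrom and Weber (1982). The theory of learning optimal auctions has mostly assumed independence.

Our starting point is the model of Golrezaei, Jaillet and Liang (2019), henceforth GJL. There, all buyers share one linear function of the context, and their noise terms are i.i.d. with an unknown density. GJL obtain regret $\widetilde O(\sqrt T)$ against the best second-price auction with a common reserve. They leave buyer-specific linear functions open. We keep their feedback (all bids) and their two-sided density bound. We allow buyer-specific functions and affiliated noise, and we compete with every deterministic truthful auction.

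Three obstacles arise. (i) The benchmark has no known closed form, and each buyer's price depends on $N-1$ other bids. (ii) The joint density has no assumed smoothness. (iii) An auction that reads bids as signals may be sensitive to regression errors and to strategic misreports.

**Main contribution.** We prove that the minimax regret is $\widetilde\Theta(T^{\alpha_N})$, where

$$\alpha_N=\frac{1+\gamma_N}{2+\gamma_N},\qquad \gamma_2=0,\quad \gamma_3=1,\quad \gamma_N=\frac{N-2}{2}\ \ (N\ge4).$$

The upper bound holds against strategic buyers (Theorem 1). The lower bound holds even against truthful ones (Theorem 3). Correspondingly, $\widetilde\Theta(\varepsilon^{-2-\gamma_N})$ samples are necessary and sufficient to learn an $\varepsilon$-optimal auction. When the dependence follows a tree with hidden nodes, the rate is $T^{2/3}$ for all $N\ge3$, with factors polynomial in $N$ (Theorem 2).

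The upper bound rests on three facts.

1. Some optimal auction on a grid is a *tournament*: a buyer wins if he passes one test against each rival. Each test is monotone in two bids, so only $N-2$ bids enter it freely.
2. In quantile coordinates, affiliation controls the mixed second differences of the density. For $N\ge4$, each free bid therefore costs a factor $\varepsilon^{-1/2}$ in samples, rather than $\varepsilon^{-1}$.
3. Every nearly optimal grid auction is automatically insensitive to small errors in the estimated quantiles.

**Related literature.** Table 1 compares our results with work on contextual auctions with several strategic buyers. For independent bounded values without contexts, Guo, Huang and Zhang (2019) proved that the sample complexity is $\widetilde\Theta(N/\varepsilon^2)$. The closest result for correlated agents is by Di Gregorio et al. (2025). They obtain regret $\widetilde O(\sqrt T)$ for bilateral trade and joint ads, two-agent problems in which a mechanism is one monotone curve. We know of no earlier minimax rate for learning optimal auctions with affiliated values. Appendix A discusses further work and credits the techniques we borrow.

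| Work | Noise across buyers | Mean vectors | Benchmark | Regret |
|---|---|---|---|---|
| Golrezaei, Javanmard and Mirrokni (2021) | independent, in a known class | individual | robust reserves | $\widetilde O(T^{2/3})$ |
| Kanoria and Nazerzadeh (2021) | i.i.d., monotone hazard rate | common | optimal reserve | $\widetilde O(\sqrt T)$ |
| GJL | i.i.d. | common | optimal reserve | $\widetilde O(\sqrt T)$ |
| Theorems 2 and 3 | independent | individual | Myerson's auction | $\widetilde\Theta(\sqrt T)$ |
| Theorems 2 and 3 | affiliated tree, $N\ge3$ | individual | optimal auction | $\widetilde\Theta(T^{2/3})$ |
| Theorems 1 and 3 | affiliated | individual | optimal auction | $\widetilde\Theta(T^{\alpha_N})$ |

*Table 1. The first row uses only auction outcomes as feedback. "Optimal auction" refers to Definition 1.*

## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\vee,\wedge$ for the coordinatewise maximum and minimum. The letter $C$ denotes quantities bounded by a polynomial in $N$ and in the parameters $\kappa,k$ below. The quantities $C_N$ may depend arbitrarily on $N$ and $\kappa$. Both may change from line to line.

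There are $N\ge2$ buyers and $T\ge2$ periods. The contexts $x_t\in\mathbb R^d$ are i.i.d., with $\|x_t\|_2\le1$ and covariance at least $\lambda_0I$, where $0<\lambda_0\le1$. The dimension enters our bounds only through $1/\lambda_0\ge d$.

**Buyer valuation model.** Buyer $i$ has valuation $v_{i,t}=\langle\beta_i,x_t\rangle+\epsilon_{i,t}\in[0,1]$, where $\beta_i$ is his *mean vector*. The vectors $\epsilon_t\in\mathbb R^N$ are i.i.d. and independent of the contexts. They have a positive density $f$ on a compact box, with marginal distribution functions $F_i$.

**Assumption 1.**

(a) The density is affiliated: $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$ for all $y,y'$ in the box.

(b) The conditional density of each coordinate given the others lies in $[1/\kappa,\kappa]$ on the box, where $\kappa\ge2$.

By (b), each marginal density lies in $[1/\kappa,\kappa]$, so $F_i$ and $F_i^{-1}$ are $\kappa$-Lipschitz. We consider three classes.

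- $\mathcal F_{\rm aff}$ contains all densities that satisfy Assumption 1.
- $\mathcal F_{\rm ind}$ contains the product densities in $\mathcal F_{\rm aff}$. After rescaling, it includes the model of GJL.
- $\mathcal F_{\rm tree}$ contains those $f\in\mathcal F_{\rm aff}$ that are marginals of a Markov random field on a tree. The nodes are the $N$ noise terms and $k$ hidden real features. The bivariate law on each edge must satisfy Assumption 1.

For example, $\mathcal F_{\rm tree}$ covers noise terms that are independent given a hidden shock $z$, with conditional densities that lie in $[\kappa^{-1/2},\kappa^{1/2}]$ and increase with $z$ in the likelihood ratio order.

The seller knows $T,\kappa,\lambda_0$ and the class, including $k$ where relevant. She does not know the mean vectors, the context distribution, the box, the density or the tree.

**Repeated contextual auctions.** An *auction* maps bids in $[0,1]^N$ to at most one winner. A winner who raises his bid still wins, and he pays the infimum of his winning bids. These are the deterministic, dominant-strategy truthful, ex post individually rational mechanisms without subsidies. The seller commits to a policy in advance. In period $t$ she sees $x_t$, announces a possibly random auction, and observes all bids $b_{i,t}$.

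**Buyers' bidding behavior.** Buyers have quasilinear utilities and discount them by $\eta\in(0,1)$. Put

$$\rho=\frac{\lambda_0}{20\kappa NT^3},\qquad D=\Big\lceil\frac{2}{1-\eta}\log\frac{2NT^2}{\rho}\Big\rceil .$$

**Assumption 2.**

(a) A buyer's bid in period $t$ is a function of the model parameters, his private randomness, his valuations up to $t$, the contexts and announcements up to $t$, and all bids and outcomes up to $t-D$.

(b) No buyer gains in expectation by switching to truthful bidding in one period, with all other bidding functions unchanged.

Part (a) rules out fast retaliation among buyers. It holds if results are reported with a logarithmic lag. The analysis of GJL likewise holds rivals' bids fixed under a deviation. Part (b) holds in every Nash equilibrium of this game, and it holds trivially for truthful buyers. Our pricing policy does not use $\eta$.

## 3. Benchmark and Seller's Regret

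**Definition 1 (Benchmark).** Let $\mathrm{REV}^\star(x)$ be the supremum, over all auctions, of the expected revenue at context $x$ under truthful bidding. The regret of a policy is

$$\mathrm{Regret}(T)=\sum_{t\in[T]}\mathbb E\big[\mathrm{REV}^\star(x_t)-\text{revenue in period }t\big].$$

Randomizing over auctions does not raise this benchmark. For independent noise it equals the revenue of Myerson (1981).

We next identify a small class of nearly optimal auctions. Let $K=2^L\ge2$ and $G=\{0,\dots,K-1\}^N$. A *price list* $w$ gives each buyer prices $0\le w_i(1)\le\dots\le w_i(K-1)\le1$. The *label* $a_i$ of his bid is the number of these prices that it meets or exceeds.

A *grid rule* $g$ consists of disjoint winning sets $W_i\subseteq\{a\in G:a_i\ge1\}$, where $W_i$ is increasing in $a_i$. Let $h_i(a_{-i})$ be the least winning label of buyer $i$, or $K$ if there is none. Together, $g$ and $w$ define an auction with revenue

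$$r_{g,w}(a)=\sum_{i:\,a\in W_i}w_i(h_i(a_{-i}))\in[0,1].$$

A *cut system* $\tau$ consists of quantiles $0=\tau_{i,0}<\dots<\tau_{i,K}=1$ for each buyer. At context $x$ it defines the prices $w_i^\tau(q)=\langle\beta_i,x\rangle+F_i^{-1}(\tau_{i,q})$. The resulting law $P^\tau$ of the truthful labels does not depend on $x$. Define

$$\mathrm{Loss}_x(g,\tau)=\mathrm{REV}^\star(x)-\langle P^\tau,r_{g,w^\tau}\rangle\ \ge 0 .$$

The exact system is $\tau^0_{i,q}=q/K$, with prices $w^0$ and law $P^0$.

**Definition 2 (Tournament rule).** Let $\mathcal W_i$ be the family of sets $\bigcap_{j\ne i}S_j\subseteq G$ in which each $S_j$ is increasing in $a_i$ and decreasing in $a_j$. A grid rule is a *tournament rule* if $W_i\in\mathcal W_i$ for all $i$.

**Proposition 1 (Tournament rules suffice).** Under Assumption 1, for every $x$ and $K$ some tournament rule $g$ has $\mathrm{Loss}_x(g,\tau^0)\le C/K$.

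The proof is in Appendix B.

**Remark 1.** If conditional virtual values are monotone, one can test whether buyer $i$'s virtual value exceeds both zero and that of buyer $j$. Proposition 1 needs no such regularity. The dependence of a test on the other $N-2$ bids is unrestricted, and Section 5 shows that it must be learned.

## 4. The QT-S Policy

We now describe the *Quantile Tournament policy against Strategic buyers* (QT-S), explain its design, and state its guarantees.

**The QT-S policy.** The policy has three components.

*(i) Delayed phases.* Phase $\ell\ge0$ is $E_\ell=\{t\in[T]:2^\ell\le t<2^{\ell+1}\}$. It uses only the bids from phase $\ell-2$. Let $\gamma$ equal $\gamma_N$, $1$ or $0$ for $\mathcal F_{\rm aff}$, $\mathcal F_{\rm tree}$ or $\mathcal F_{\rm ind}$, respectively. For a large absolute constant $C_0$, set

$$m=2^{\ell-4},\qquad \zeta=\frac{C_0\kappa}{\lambda_0}\sqrt{\frac{\log (NT)}m}.$$

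Let $K=2^L$ be the largest power of two with

$$K^{2+\gamma}\le(4N^2\zeta)^{-2}.\tag{1}$$

In particular, $K^{2+\gamma}\le m$ and $\zeta\le1/(4N^2K)$. If $\ell<4$ or no $K\ge2$ satisfies (1), the phase is *idle*.

*(ii) Estimation of the label law.* Let $A^i_l$ average a function on $G$ over each of $2^l$ equal consecutive blocks of coordinate $i$. Put $\Delta^i_l=A^i_l-A^i_{l-1}$, with $A^i_{-1}=0$. For $\mathbf l\in\{0,\dots,L\}^N$, let $A_{\mathbf l}=\prod_iA^i_{l_i}$ and $\Delta_{\mathbf l}=\prod_i\Delta^i_{l_i}$. The $\Delta_{\mathbf l}$ sum to the identity. Define

$$\mathcal L=\{\mathbf l:\ l_i+l_j\le L\text{ for all }i\ne j\},\qquad \Pi=\sum_{\mathbf l\in\mathcal L}\Delta_{\mathbf l}.$$

Given the empirical law $\mathbb P_m$ of $m$ label vectors, the estimate $\widehat P$ is:

- for $\mathcal F_{\rm aff}$, the law $\mathbb P_m$ if $N\le3$, and the signed measure $\Pi\mathbb P_m$ if $N\ge4$;
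- for $\mathcal F_{\rm tree}$, the minimum-distance estimate over the finite family in Appendix C.4;
- for $\mathcal F_{\rm ind}$, the uniform law.

*(iii) Random isolation.* As in GJL, a single buyer occasionally faces a random price.

> **Algorithm 1: QT-S in phase $\ell$.** An idle phase replaces Steps 1–5 by a second-price auction.
>
> 1. Split the first $3m$ periods of $E_{\ell-2}$ into three consecutive batches of size $m$.
> 2. On batch 1, regress each buyer's bids on the contexts by least squares with an intercept. Call the slope $\widehat\beta_i$.
> 3. On batch 2, let $\widehat\theta_{i,q}$ be the $(qm/K)$-th smallest residual $b_{i,t}-\langle\widehat\beta_i,x_t\rangle$, for $q\in[K-1]$. Let $\widehat w^x_i(q)$ be $\langle\widehat\beta_i,x\rangle+\widehat\theta_{i,q}$, clipped to $[0,1]$.
> 4. On batch 3, label each bid $b_{i,t}$ using $\widehat w^{x_t}$, and compute $\widehat P$.
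> 5. In each period $t\in E_\ell$, announce $\widehat w^{x_t}$ and a tournament rule $g_t$ that maximizes $\langle\widehat P,r_{g,\widehat w^{x_t}}\rangle$.
> 6. Collect the bids. With probability $1-1/T$, run the announced auction. Otherwise draw a uniform buyer and a uniform price in $[0,1]$, and sell at that price if his bid meets it.

**Motivation for the design.** The projection $\Pi$ keeps fine detail in any one coordinate, but discards detail that is fine in two coordinates at once. Affiliation makes the discarded part small. Isolation makes every misreport costly at once, while the delay postpones any reward for it.

**Lemma 1 (Bounding corruption).** Under Assumption 2, with probability at least $1-1/T$, we have $|b_{i,t}-v_{i,t}|\le\rho$ for all $i$ and all $t\ge D$.

**Bounding the regret of QT-S.** Our main result is the following.

**Theorem 1 (Affiliated noise).** Under Assumption 2, for all mean vectors and all $f\in\mathcal F_{\rm aff}$, QT-S satisfies

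$$\mathrm{Regret}(T)\le \frac{C_N}{\lambda_0}(\log T)^{N+2}\,T^{\alpha_N}+8D .$$

**Theorem 2 (Hidden shocks and independent noise).** Under Assumption 2, for all mean vectors, the regret of QT-S is at most

$$\frac C{\lambda_0}(\log T)^3\,T^{2/3}+8D\quad\text{on }\mathcal F_{\rm tree},\qquad\qquad \frac C{\lambda_0}\sqrt{T\log T}+8D\quad\text{on }\mathcal F_{\rm ind}.$$

Strategic behavior thus costs only an additive $\widetilde O(1/(1-\eta))$. Both theorems are proved in Appendix C, using three further lemmas. Call $\tau$ *accurate* if $\|\tau-\tau^0\|_\infty\le1/(4N^2K)$.

**Lemma 2 (Near-optimality implies stability).** For every context $x$, every grid rule $g$, and all accurate $\sigma,\tau$,

$$\mathrm{Loss}_x(g,\tau)\le4\,\mathrm{Loss}_x(g,\sigma)+C/K .$$

The total variation distance between $P^\sigma$ and $P^\tau$ need not vanish as $K$ grows. The proof uses instead that loss is nonnegative and nearly affine in each buyer's cuts.

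For the next two lemmas, run Steps 1–4 on true valuations. Put $\tau_{i,q}(x)=F_i(\widehat\theta_{i,q}+\langle\widehat\beta_i-\beta_i,x\rangle)$. Given the first two batches, let $\widetilde P$ be the law of a label vector in batch 3.

**Lemma 3 (Bounding errors in the quantiles).** With probability at least $1-1/T$, the empirical covariance of batch 1 is at least $\lambda_0I/2$, and for all $x,i,q$,

$$\|\tau(x)-\tau^0\|_\infty\le\zeta/2,\qquad |K\widetilde P(a_i=q)-1|\le\zeta\sqrt K .$$

On this event, $\widetilde P=\mathbb E_xP^{\tau(x)}$.

**Lemma 4 (Bounding errors in revenue).** Condition on first two batches for which the event of Lemma 3 holds. There is a mixture $\bar P$ of laws $P^\sigma$, with every $\sigma$ accurate, for which

$$\mathrm{err}:=\sup_{\text{tournament rules }g,\ \text{price lists }w}|\langle\widehat P-\bar P,r_{g,w}\rangle|$$

has expectation at most $C_NL^{N+1}/K$ on $\mathcal F_{\rm aff}$, at most $CL^2/K$ on $\mathcal F_{\rm tree}$, and zero on $\mathcal F_{\rm ind}$.

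**Lotteries and computation.** Step 5 is a finite optimization, and we do not claim that it takes polynomial time. Also, mechanisms that are truthful only in expectation over their own lotteries might earn more than our benchmark. A variant addresses both points.

**Proposition 2.** For $N\ge3$, there is a variant of QT-S whose Step 5 is a linear program with at most $NT^2$ variables. Under Assumptions 1 and 2, its regret against the best individually rational, dominant-strategy truthful-in-expectation mechanism is $\widetilde O(T^{(N+1)/(N+3)})+8D$.

This is tight for $N=3$. For $N\ge4$, we leave open where the exponent against this larger benchmark lies between $N/(N+2)$ and $(N+1)/(N+3)$.

## 5. Lower Bounds

**Theorem 3.** Let $\kappa\ge750$, let all $\beta_i=0$, and let buyers be truthful. Consider any policy that runs an individually rational, dominant-strategy truthful mechanism in each period, with lotteries allowed. For an absolute constant $c_1>0$, its worst-case regret is at least:

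(a) $c_1N^{-3}\,T^{\alpha_N}$ on $\mathcal F_{\rm aff}$;

(b) $c_1N^{-3}\sqrt T$ on $\mathcal F_{\rm ind}$, and $c_1N^{-3}\,T^{2/3}$ on $\mathcal F_{\rm tree}$ if $N\ge3$;

(c) $c_1T$ if $N\ge3$ and only Assumption 1(b) is imposed.

In the construction (Appendix D), two buyers compete with nearly equal virtual values. The other $N-2$ buyers have low values and serve as signals. Affiliation makes both virtual values decrease in the signals, but their difference can change sign many times. The seller must learn that sign pattern.

**Corollary 1 (Sample complexity).** Fix $N$ and $\kappa\ge750$, and let the valuation vector itself satisfy Assumption 1. The number of samples needed to learn an auction with expected revenue within $\varepsilon$ of the best auction is

$$\widetilde\Theta(\varepsilon^{-2})\ \ (N=2),\qquad\widetilde\Theta(\varepsilon^{-3})\ \ (N=3),\qquad\widetilde\Theta(\varepsilon^{-(N+2)/2})\ \ (N\ge4).$$

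*Proof.* For the upper bound, take $\widehat\beta_i=0$, $\lambda_0=1$ and $T=3m$, and run Steps 3–5 on the samples. Then apply Lemmas 3 and 4 and inequality (3) of Appendix C. The lower bound is inequality (7) of Appendix D. ∎

# Appendices

## A. Extended Literature Review

For a known correlated distribution, Segal (2003) and Roughgarden and Talgam-Cohen (2016) describe optimal auctions through conditional virtual values, under regularity conditions. Sheng and Guo (2026) verify such conditions for affiliated normal priors. For general distributions, Papadimitriou and Pierrakos (2011) show that the deterministic problem is tractable for two buyers and NP-hard for three. Dobzinski et al. (2011) treat lotteries by linear programming. Guo, Liu and Conitzer (2026) design auctions for correlated bidders with neural networks.

The sample model of Corollary 1 follows Cole and Roughgarden (2014). Devanur et al. (2016) add observed signals that order the value distributions. Brustle et al. (2020) handle correlation across items, using nets for graphical models with finite alphabets or Lipschitz potentials. Xu and Wang (2026) obtain the optimal rate $T^{2/3}$ for one buyer with binary feedback and arbitrary bounded noise.

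We borrow the following techniques.

- Discounting as a limit on manipulation is due to Amin et al. (2013). We take phases and isolation from GJL, and delays from Haghtalab et al. (2022).
- Staircase approximations of mechanisms appear in Aggarwal et al. (2024), and chaining over them in Di Gregorio et al. (2025).
- The operator $\Pi$ is a variant of the sparse-grid projection (Bungartz and Griebel 2004).
- Hütter et al. (2020) showed that total positivity speeds up density estimation in two dimensions.
- The tree estimator follows the net-and-select approach of Devroye and Lugosi (2001) and Brustle et al. (2020).
- The lower bound uses Assouad's method.

## B. Appendix for Section 3: Proof of Proposition 1

Let $c$ be the density of the quantile vector $(F_i(\epsilon_i))_i$ on $[0,1]^N$, called the *copula density*. It is affiliated and has uniform marginals. Let $\bar c$ be its average on the cells of $\tau^0$, and put $B=4\log\kappa$. Call $\tau$ *close* if $\|\tau-\tau^0\|_\infty\le1/(2NK)$. Define

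$$Q^\tau(a)=P^0(a)\prod_iK(\tau_{i,a_i+1}-\tau_{i,a_i}).$$

**Lemma 5 (Regularity from affiliation).** There are nondecreasing functions $\Gamma_i$ with $\Gamma_i(1)-\Gamma_i(0)\le B$ such that

$$|\log c(u)-\log c(u')|\le\sum_i|\Gamma_i(u_i)-\Gamma_i(u_i')|.\tag{2}$$

Moreover, $e^{-NB}\le c\le e^{NB}$, $\|c-\bar c\|_1\le C/K$, and $\|P^\tau-Q^\tau\|_1\le C/K$ for every close $\tau$.

*Proof.* Write coordinate $i$ first, and put $\Gamma_i(s)=\log c(s,\mathbf 1)-\log c(s,\mathbf 0)$. Affiliation makes this nondecreasing. In $\Gamma_i(1)-\Gamma_i(0)$ the marginal factors cancel. What remains is a signed sum of four logarithms of conditional densities, which is at most $B$.

For $s<s'$, the increment $\log c(s',y)-\log c(s,y)$ is nondecreasing in $y$. Its values therefore lie in an interval of length $\Gamma_i(s')-\Gamma_i(s)$. This interval contains zero, because $c(s,\cdot)$ and $c(s',\cdot)$ both integrate to one. Changing one coordinate at a time gives (2). The bounds on $c$ follow from $\int c=1$.

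Let $o_i(q)$ be the increase of $\Gamma_i$ on $[\frac{q-1}K,\frac{q+2}K]\cap[0,1]$, so that $\sum_qo_i(q)\le3B$. The ratio $P^\tau(a)/Q^\tau(a)$ equals the ratio of the averages of $c$ over the cells with label $a$ in $\tau$ and in $\tau^0$. By (2) and the inequality $|y-y'|\le(y+y')|\log(y/y')|$,

$$|P^\tau(a)-Q^\tau(a)|\le(P^\tau(a)+Q^\tau(a))\sum_io_i(a_i).$$

For close $\tau$ we have $P^\tau(a_i=q)\le2/K$ and $Q^\tau\le(1+1/N)^NP^0\le3P^0$. Summing over $a$ gives at most $15NB/K$. The same argument bounds $\|c-\bar c\|_1$. ∎

*Proof of Proposition 1.*

**Step 1: passing to the grid.** Fix an auction. For all $i,q$, draw an independent uniform representative $u_{i,q}\in[q/K,(q+1)/K)$. If $a\sim P^0$ independently, then $(u_{i,a_i})_i$ has density $\bar c$. So for some fixed choice of representatives, running the auction on the corresponding valuations lowers its expected revenue by at most $C/K$.

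Let $W_i$ contain those $a$ with $a_i\ge1$ at whose representative profile $i$ wins. This is a grid rule. For $a\in W_i$, buyer $i$ also wins with the representative of label $h_i(a_{-i})$. His original payment is thus at most $w^0_i(h_i(a_{-i}))+\kappa/K$. Profiles with a zero label have probability at most $N/K$. Hence the best grid rule has loss at most $C/K$.

**Step 2: monotone prices.** Applying Lemma 6 to the restrictions of $c$ to cells shows that $P^0$ is affiliated. Fix $i$, and put $U(q,y)=P^0(a_i\ge q,\ a_{-i}=y)$. For $q<q'$ and $y\le y'$, sum the inequalities

$$P^0(s',y)P^0(s,y')\le P^0(s',y')P^0(s,y)$$

over $q\le s<q'\le s'$. This shows that $U(q',y)/U(q,y)$ is nondecreasing in $y$.

Let $\mathrm{best}(h,y)$ be the largest maximizer of $w_i^0(q)U(q,y)$ over $h\le q\le K$, where $q=K$ earns zero. It is nondecreasing in $h$. It is also nondecreasing in $y$: by the ratio property, a label that earns at least as much as a lower label at $y$ still does so at $y'\ge y$.

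**Step 3: the tournament.** Among optimal grid rules, take one that minimizes $\sum_i|W_i|$. Fix $i$. For $j\ne i$, define

$$\underline h_j(y)=1+\max\big(\{0\}\cup\{q:(q,y)\in W_j\}\big).$$

Since $W_j$ is increasing in $a_j$, this function is nondecreasing in $y_j$.

With the other winning sets fixed, the only constraint on buyer $i$'s threshold is $h_i(y)\ge\max_j\underline h_j(y)$, separately for each $y$. The other buyers' payments do not depend on $h_i$. Optimality and minimality therefore give

$$h_i(y)=\mathrm{best}\big(\max_{j\ne i}\underline h_j(y),\,y\big)=\max_{j\ne i}\ \mathrm{best}(\underline h_j(y),y).$$

By Step 2, the $j$-th term is nondecreasing in $y_j$. The sets $S_j=\{a:a_i\ge\mathrm{best}(\underline h_j(a_{-i}),a_{-i})\}$ thus show that $W_i\in\mathcal W_i$. This holds for every $i$ in the same rule. ∎

## C. Appendix for Section 4: Proof of Theorems 1 and 2

We (i) remove the effect of corrupted bids, (ii) bound the loss in one period, and (iii) sum over phases. Fix a period $t$ in a non-idle phase $\ell$ with $2^{\ell-2}\ge D$.

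**(i) Removing corruption.** Call a quantity *ideal* if it is computed from valuations instead of bids. Let $\mathcal E$ be the event that:

- the conclusion of Lemma 3 holds for the ideal quantities;
- all bids in $E_{\ell-2}$ are within $\rho$ of the valuations;
- no valuation in batch 3 is within $10\rho/\lambda_0$ of one of its ideal prices.

Valuations have conditional densities at most $\kappa$, so the last condition fails with probability at most $20NmK\kappa\rho/\lambda_0\le1/T$. Hence $\mathbb P(\mathcal E^c)\le3/T$.

On $\mathcal E$, the actual and ideal slopes differ by at most $4\rho/\lambda_0$ in norm. The residuals, and hence their order statistics, differ by at most $5\rho/\lambda_0$. The prices differ by at most $9\rho/\lambda_0$. So the labels in batch 3 and the estimate $\widehat P$ equal their ideal versions. Also $\widehat w^{x_t}=w^\tau$ for a cut system with

$$\|\tau-\tau^0\|_\infty\le\zeta/2+9\kappa\rho/\lambda_0\le\zeta,$$

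and this system is accurate by (1).

The event $\mathcal E$ and the announced auction are independent of $\epsilon_t$. The revenue in period $t$ differs from that auction's truthful revenue only if isolation occurs, a bid is off by more than $\rho$, or a valuation is within $\rho$ of a price. Each has probability at most $1/T$. The regret in period $t$ is therefore at most $\mathbb E[\mathrm{Loss}_{x_t}(g_t,\tau)\mathbf 1_{\mathcal E}]+6/T$.

**(ii) Bounding the loss.** Work on $\mathcal E$, drop $x_t$ from the notation, and write $\bar P=\mathbb E_\sigma P^\sigma$ as in Lemma 4. The prices of two accurate systems differ by at most $\kappa/K$. So for every tournament rule $g$,

$$\big|\mathrm{REV}^\star-\langle\widehat P,r_{g,w^\tau}\rangle-\mathbb E_\sigma\mathrm{Loss}(g,\sigma)\big|\le\mathrm{err}+\kappa/K.$$

By Proposition 1 and Lemma 2, some tournament rule has loss at most $C/K$ at every accurate $\sigma$. Since $g_t$ maximizes estimated revenue, $\mathbb E_\sigma\mathrm{Loss}(g_t,\sigma)\le2\,\mathrm{err}+C/K$. A second use of Lemma 2 gives

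$$\mathrm{Loss}(g_t,\tau)\le8\,\mathrm{err}+C/K.\tag{3}$$

**(iii) Summing over phases.** By Lemma 4, the regret in period $t$ is at most $\Lambda/K+6/T$. Here $\Lambda\ge1$ equals $C_N(\log T)^{N+1}$, $C(\log T)^2$ or $C$ for the three classes. Maximality of $K$ gives

$$1/K\le2(4N^2\zeta)^{2/(2+\gamma)}.$$

In an idle phase with $\ell\ge4$, the right side exceeds one, so the resulting regret bound holds there too. Phases with $2^{\ell-2}<D$, which include all $\ell<4$, contain at most $8D$ periods. Finally, $\sum_\ell2^\ell\,2^{-\ell/(2+\gamma)}\le4T^{(1+\gamma)/(2+\gamma)}$. Therefore

$$\mathrm{Regret}(T)\le\frac{C\Lambda}{\lambda_0}(\log T)^{1/(2+\gamma)}\,T^{(1+\gamma)/(2+\gamma)}+8D.$$

This proves both theorems. ∎

### C.1. Proof of Lemma 1

Let buyer $i$ switch to truthful bidding in a period $t\ge D$. The next phase would last more than $t\ge D$ periods, and its announcements do not use this bid. By Assumption 2(a), nothing changes in periods $t+1,\dots,t+D-1$. His discounted utility in later periods falls by at most $2T\eta^{t+D}$.

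In period $t$ the switch never hurts him. If he is isolated, which has probability $1/(NT)$, it gains him $(b_{i,t}-v_{i,t})^2/2$ on average over the price. Assumption 2(b) now yields

$$\mathbb E(b_{i,t}-v_{i,t})^2\le4NT^2\eta^D\le\rho^2/(NT^2).$$

Markov's inequality and a union bound finish the proof. ∎

### C.2. Proof of Lemma 2

Put $\Phi(\tau)=\mathrm{REV}^\star(x)-\langle Q^\tau,r_{g,w^0}\rangle$. On close systems, $|\Phi-\mathrm{Loss}_x(g,\cdot)|\le C/K$, by Lemma 5 and the bound $\|w^\tau-w^0\|_\infty\le\kappa/K$. The function $\Phi$ is affine in each buyer's vector of cuts.

Independently for each buyer, let

$$\tau_i'=\begin{cases}\tau_i&\text{with probability }1-1/N,\\ N\sigma_i-(N-1)\tau_i&\text{with probability }1/N.\end{cases}$$

Then $\|\tau'-\tau^0\|_\infty\le(2N-1)/(4N^2K)$, so $\tau'$ is always a close cut system. Since $\mathbb E\tau_i'=\sigma_i$, we have $\mathbb E\Phi(\tau')=\Phi(\sigma)$. Loss is nonnegative, and $\mathbb P(\tau'=\tau)\ge(1-1/N)^N\ge1/4$. Hence

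$$\tfrac14\mathrm{Loss}_x(g,\tau)\le\mathbb E\,\mathrm{Loss}_x(g,\tau')\le\mathrm{Loss}_x(g,\sigma)+C/K.\qquad∎$$

### C.3. Proof of Lemma 3

Put $s=\sqrt{\log(NT)/m}$. Implied constants in this proof are absolute. Apply Lemma 7(a) on batch 1 to $x$, $xx^\top$, $\epsilon_i-\mathbb E\epsilon_i$ and $x(\epsilon_i-\mathbb E\epsilon_i)$. With probability at least $1-1/(3T)$, the empirical covariance of $x$ has error $O(s)$, and its empirical covariance with each $\epsilon_i$ has norm $O(s)$. Since $\zeta\le1$ and $C_0$ is large, the covariance claim follows, and $\|\widehat\beta_i-\beta_i\|_2=O(s/\lambda_0)$.

Given batch 1, the residuals of buyer $i$ are i.i.d. with the continuous distribution function

$$\widetilde F_i(y)=\mathbb E_xF_i(y+\langle\widehat\beta_i-\beta_i,x\rangle).$$

So the numbers $\widetilde F_i(\widehat\theta_{i,q})$ are uniform order statistics. By Lemma 7(b), with probability at least $1-1/(3T)$ they are all within $O(s)$ of $q/K$. They are also within $2\kappa\|\widehat\beta_i-\beta_i\|_2$ of $\tau_{i,q}(x)$. This proves the bound on $\tau(x)$.

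The probabilities $\widetilde P(a_i=q)$ are the gaps between these order statistics, including the two end gaps. Each is distributed as the $j$-th smallest of $m$ uniform variables, with $j\in\{m/K,\,m/K+1\}$. We have $2K/m\le\zeta\sqrt K\le1$. The multiplicative Chernoff bound thus shows that a relative deviation from $1/K$ above $\zeta\sqrt K$ has probability at most $2\exp(-\Omega(\zeta^2m))$. A union bound over $i,q$ completes the proof. ∎

### C.4. Proof of Lemma 4

On $\mathcal F_{\rm ind}$, take $\bar P=P^0$, which is uniform and equals $\widehat P$. On $\mathcal F_{\rm aff}$, take $\bar P=\widetilde P$. On $\mathcal F_{\rm tree}$, take $\bar P=P^0$.

**Step 1: regression errors cancel to first order.** We claim that

$$\|\widetilde P-P^0\|_1\le C/K\qquad\text{if }\gamma\ge1.\tag{4}$$

Fix $a$, and write $Q^{\tau(x)}(a)=P^0(a)\prod_i(1+e_i(x))$, where $e_i(x)=K(\tau_{i,a_i+1}(x)-\tau_{i,a_i}(x))-1$. Lemma 3 gives $|e_i(x)|\le\zeta K\le1/N$ and $|\mathbb E_xe_i(x)|\le\zeta\sqrt K$. Thus

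$$\Big|\mathbb E_x\prod_i(1+e_i(x))-1\Big|\le N\zeta\sqrt K+(N\zeta K)^2\le1/K,$$

because (1) implies $N\zeta\le K^{-3/2}/8$. Lemma 5 now gives (4).

**Step 2: the bias of $\Pi$.** We claim that

$$\|P^0-\Pi P^0\|_1\le C_NL^N/K,\tag{5}$$

where the constant is polynomial in $\kappa$ when $N=2$.

Fix all coordinates except $i$ and $j$. Consider a rectangle $R=[s,s']\times[y,y']$, and let $c_{00},c_{10},c_{01},c_{11}$ be the values of $c$ at its corners. Put $J(R)=\log\frac{c_{11}c_{00}}{c_{10}c_{01}}\ge0$. Then

$$c_{11}-c_{10}-c_{01}+c_{00}=c_{11}\big(1-e^{-J(R)}\big)+\frac{(c_{10}-c_{00})(c_{01}-c_{00})}{c_{00}}.$$

By Lemma 5, this mixed difference is at most

$$V(R)=e^{3NB}\Big(J(R)+\big(\Gamma_i(s')-\Gamma_i(s)\big)\big(\Gamma_j(y')-\Gamma_j(y)\big)\Big)$$

in absolute value. The function $V$ is nonnegative and additive over rectangles, and $V([0,1]^2)\le e^{3NB}(2B+B^2)$.

Let the averaging operators act on functions on $[0,1]^N$ through dyadic intervals. Let $l_i,l_j\ge1$, and let $R$ be a dyadic rectangle with sides $2^{1-l_i}$ and $2^{1-l_j}$. On $R$, the function $\Delta^i_{l_i}\Delta^j_{l_j}c$ is $\pm\frac14$ times an average of mixed differences over subrectangles. Its absolute value is thus at most $V(R)/4$. Summing over $R$ and integrating out the other coordinates gives

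$$\|\Delta^i_{l_i}\Delta^j_{l_j}c\|_1\le C_N2^{-l_i-l_j}.$$

Every $\mathbf l\notin\mathcal L$ has a pair with $l_i+l_j>L$, and then $l_i,l_j\ge1$. Each remaining factor of $\Delta_{\mathbf l}$ has norm at most 2 on $L^1$. Hence $\|\Delta_{\mathbf l}P^0\|_1=\|\Delta_{\mathbf l}c\|_1\le C_N/K$. Summing over $\mathbf l\notin\mathcal L$ proves (5).

**Step 3: from revenue to sets.** For $W_i\in\mathcal W_i$, the set $W_{i,q}=\{a:(a_i\wedge q,a_{-i})\in W_i\}$ also belongs to $\mathcal W_i$. Let $q(y)$ be the number of buyer $i$'s prices that are at most $y$. His payment equals

$$\int_0^1\mathbf 1\{q(y)<h_i(a_{-i})\le a_i\}\,dy=\int_0^1\big(\mathbf 1_{W_i}(a)-\mathbf 1_{W_{i,q(y)}}(a)\big)\,dy.$$

Therefore $\mathrm{err}\le2\sum_i\max_{W\in\mathcal W_i}|(\widehat P-\bar P)(W)|$.

**Step 4: chaining.** Suppose that every $N-2$ entries of $\mathbf l$ sum to at most $\gamma L$. We claim that

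$$\mathbb E\max_{W\in\mathcal W_i}|\langle\mathbb P_m-\widetilde P,A_{\mathbf l}\mathbf 1_W\rangle|\le C_NL/K.\tag{6}$$

In each coordinate, map every block of $A_{\mathbf l}$ to an independent uniform element of that block. Call the resulting map $\pi:G\to G$. Then $A_{\mathbf l}\mathbf 1_W=\mathbb E_\pi\mathbf 1_{\pi^{-1}(W)}$, and $\pi$ preserves the order in each coordinate. So it suffices to treat indicators of sets $W=\bigcap_{j\ne i}S_j$ as in Definition 2 in which each $S_j$ is a union of cells of $A_{\mathbf l}$.

For $0\le s\le L$, define $S^s_j$ as follows. Split coordinates $i$ and $j$ into $2^s$ equal blocks, round both down to the start of their blocks, and test membership in $S_j$. Put $W^s=\bigcap_jS_j^s$ and $W^{-1}=\emptyset$, so that $W^L=W$.

The other $N-2$ coordinates form at most $K^\gamma$ cells. On each cell, $S^s_j$ is a staircase on a $2^s\times2^s$ board, and there are at most $4^{2^s}$ staircases. Thus $\mathbf 1_{W^s}-\mathbf 1_{W^{s-1}}$ ranges over at most $\exp(C_NK^\gamma2^s)$ functions.

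By monotonicity, rounding one coordinate changes membership in at most one block on each line. So $S_j^s$ and $S_j$ differ on at most a fraction $2^{1-s}$ of $G$. Lemma 5 gives $\widetilde P(a)\le C_NK^{-N}$. Each of the functions above therefore has second moment at most $C_N2^{-s}$.

By Lemma 7(c), level $s$ contributes at most

$$C_N\big(\sqrt{K^\gamma/m}+K^\gamma2^s/m\big)\le C_N/K,$$

since $m\ge K^{2+\gamma}$. Summing over $s$ proves (6).

**Step 5: affiliated noise.** If $N\le3$, apply (6) with $\mathbf l=(L,\dots,L)$, and then Step 3.

Let $N\ge4$. For $\mathbf l\in\mathcal L$, averaging the pairwise constraints shows that every $N-2$ entries sum to at most $(N-2)L/2=\gamma_NL$. The set $\mathcal L$ is closed downward. So $\Pi$ is a signed sum of at most $(2L+2)^N$ operators $A_{\mathbf l}$ with $\mathbf l\in\mathcal L$, each symmetric and of norm one on $\ell^1$. Now write

$$\widehat P-\widetilde P=\Pi(\mathbb P_m-\widetilde P)+(\Pi-I)(\widetilde P-P^0)+(\Pi-I)P^0 .$$

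Bound the three terms by (6), (4) and (5), respectively. Step 3 gives $\mathbb E\,\mathrm{err}\le C_NL^{N+1}/K$.

**Step 6: trees.** Apply Lemma 5 and (5) in dimension two to the copula density $c_e$ of an edge. It lies within $CL^2/K$, in $L^1$, of a fixed linear space, namely the range of the two-dimensional $\Pi$. This space is the sum of the ranges of $A_{(l,L-l)}$ for $0\le l\le L$, so its dimension is at most $(L+1)K$. By the usual volume bound, the admissible edge copulas have a $CL^2/K$-net, chosen from among themselves, of size $\exp(CKL^2)$.

The copula density of a Markov tree is $\prod_ec_e$. Replacing one edge at a time and integrating out leaves gives

$$\Big\|\prod_ec_e-\prod_ec_e'\Big\|_1\le\sum_e\|c_e-c_e'\|_1.$$

Take all trees on $N+k$ nodes and all assignments of net elements to their edges. Integrate out the hidden coordinates and record the probabilities of the cells of $\tau^0$. This defines the finite family used by the policy. It has size $\exp(CKL^2)$ and contains a law within $CL^2/K$ of $P^0$. By Lemma 8, (4) and $m\ge K^3$,

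$$\mathbb E\,\mathrm{err}\le\mathbb E\|\widehat P-P^0\|_1\le CL^2/K.\qquad∎$$

### C.5. Proof of Proposition 2

Take $\gamma=(N-1)/2$ and $\widehat P=\Pi\mathbb P_m$. In Step 5 of the algorithm, optimize over allocation probabilities $y_i:G\to[0,1]$ that are nondecreasing in $a_i$, vanish at $a_i=0$, and sum to at most one. Charge buyer $i$ the amount

$$\sum_{q=1}^{a_i}w_i(q)\big(y_i(q,a_{-i})-y_i(q-1,a_{-i})\big).$$

This is a linear program with $NK^N\le NT^2$ variables. The charge is the average, over $s\in(0,1)$, of the threshold payments for the sets $\{y_i>s\}$. So the mechanism is truthful in expectation and individually rational. By Myerson's payment formula, the payment in any benchmark mechanism is at most the analogous average.

Step 1 of the proof of Proposition 1 therefore applies level set by level set. It shows that these rules come within $C/K$ of the larger benchmark. Total payments lie in $[0,1]$ and are 1-Lipschitz in $w$ for the maximum norm. Hence Lemmas 1–3 and parts (i)–(iii) above hold unchanged.

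In Lemma 4, replace $\mathcal W_i$ by all sets increasing in $a_i$. Only (6) needs a new argument. For $\mathbf l\in\mathcal L$, every $N-1$ entries sum to at most $\gamma L$. So at most $(K+1)^{K^\gamma}$ such sets are unions of cells of $A_{\mathbf l}$, and Lemma 7(c) gives (6) directly. The resulting exponent is $(1+\gamma)/(2+\gamma)=(N+1)/(N+3)$. ∎

## D. Appendix for Section 5: Proof of Theorem 3

We use valuations in $[0,5]$ and divide them by 5 at the end. This divides regret by 5 and multiplies conditional densities by 5.

**(i) The competing buyers.** For $\theta\in[1,2]$, define the density

$$p_\theta(v)=\frac{3-\theta}{(v-\theta)^2}\ \text{ on }[3,4),\qquad p_\theta(v)=\frac{3-\theta}{4-\theta}\ \text{ on }[4,5].$$

Its virtual value $v-\int_v^5p_\theta/p_\theta(v)$ equals $\theta$ on $[3,4)$ and $2v-5$ on $[4,5]$. Direct calculation gives $1/9\le p_\theta\le1$, $|\partial_\theta\log p_\theta|\le1$ and $|\partial^2_\theta\log p_\theta|\le1$. It also shows that $\partial_\theta\log p_\theta(v)$ is nonincreasing in $v$. The score has mean zero, so Taylor's formula gives $\mathrm{KL}(p_\theta\|p_{\theta'})\le(\theta-\theta')^2/2$.

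**(ii) The family.** The other buyers have valuations $s\in[0,1]^{N-2}$. Choose a number $n\in\{0,\dots,N-2\}$ of them to act as signals. Put $\nu=1$ if $n\le1$ and $\nu=2$ otherwise. With $c_0=10^{-6}$, set

$$M=\lceil e^4\,T^{1/(n+2\nu)}\rceil,\qquad\delta=c_0N^{-3}M^{-\nu}.$$

Let $\chi:[0,1]\to[0,1]$ be smooth and vanish near the endpoints. Require $\chi=1$ outside a set of length $1/(200N)$, and $|\chi'|\le500N$. Split the first $n$ coordinates into $M^n$ equal cells, indexed by $\omega\in\{0,\dots,M-1\}^n$. For signs $\xi_\omega\in\{\pm1\}$, define on cell $\omega$

$$\theta_2(s)=\frac74-\frac1{2N}\sum_{j\le n}s_j,\qquad\theta_1(s)=\theta_2(s)+\delta\,\xi_\omega\prod_{j\le n}\chi(Ms_j-\omega_j).$$

For $n=0$ there is one cell, and the product is one. The joint density is

$$f_\xi(v_1,v_2,s)=\mu(s)\,p_{\theta_1(s)}(v_1)\,p_{\theta_2(s)}(v_2),\qquad\mu(s)\propto\exp\Big(\frac4N\sum_{j<j'\le n}s_js_{j'}\Big).$$

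**(iii) Checking Assumption 1.** The choice of $\delta$ gives $-1/N\le\partial_j\theta_i\le0$, and $|\partial_j\partial_{j'}\theta_i|\le1/N$ for $j\ne j'$. Hence $\partial_j\log f_\xi$ is nondecreasing in $v_1$ and $v_2$. For distinct signals,

$$\partial_j\partial_{j'}\log f_\xi\ge\frac4N-2\Big(\frac1{N^2}+\frac1N\Big)\ge0.$$

No other pair of coordinates interacts. So $\log f_\xi$ has increasing differences in every pair, which on a box is equivalent to affiliation.

Since $|\partial_j\log f_\xi|\le5$, all conditional densities lie in $[e^{-5},e^5]$. After rescaling they lie in $[1/750,750]$. For $n=0$ the density is a product. For $n=1$ it is Markov on the star centered at buyer 3, and its edges satisfy Assumption 1. Any hidden nodes can be attached as independent uniform variables.

**(iv) The benchmark.** Let $\phi_i$ be buyer $i$'s virtual value, computed conditionally on $v_{-i}$. By Lemma 9, every permitted mechanism earns at most its expected virtual surplus. Buyers $3,\dots,N$ have $\phi_i\le1$, while $\phi_2\ge5/4$.

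Serving whichever of buyers 1 and 2 has the larger virtual value is monotone on the box. Extend this rule to other bids by projecting them onto the box and never serving a bid below its buyer's interval. Lemma 9 then gives $\mathrm{REV}^\star=\mathbb E\max(\phi_1,\phi_2)$, even if lotteries are allowed.

Let $Z_\omega$ be the part of cell $\omega$ on which the product of the $\chi$ terms equals one. The conditional densities of $\mu$ are at most $e^4$. So each cell has mass at most $(e^4/M)^n$, and

$$\sum_\omega\mu(Z_\omega)\ge1-\frac{ne^4}{200N}\ge\frac12.$$

For a given mechanism, let $y_\omega$ be the probability of serving buyer 1, averaged over $[3,4)^2\times Z_\omega$ with weight $\mu(s)$. On this set, $\phi_1-\phi_2=\delta\xi_\omega$ and $f_\xi\ge\mu/81$. The mechanism therefore loses at least

$$\frac\delta{81}\sum_\omega\mu(Z_\omega)\,\big|y_\omega-\mathbf 1\{\xi_\omega=1\}\big|.$$

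**(v) Testing the signs.** Suppose that $\xi$ and $\xi'$ differ in one cell. The divergence between the laws of $T$ samples is at most

$$2T\delta^2(e^4/M)^n\le2c_0^2\,T(e^4/M)^{n+2\nu}\le2c_0^2.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Contexts carry no information about $\xi$. For uniformly random signs, it follows that $\mathbb E|y_\omega-\mathbf 1\{\xi_\omega=1\}|\ge1/4$. Thus every mechanism chosen from at most $T$ samples has

$$\text{average loss}\ \ge\ \delta/648\ =\ \Omega\big(N^{-3}\,T^{-\nu/(n+2\nu)}\big).\tag{7}$$

Sum over periods, and take $n=N-2$, $n=0$ and $n=1$ in turn. This proves (a) and (b).

For (c), take $n=1$, $\delta=1/4$ and $M=T$. Now $\mu$ is uniform and all conditional densities lie in $[1/81,81]$, so Assumption 1(b) holds after rescaling. Part (iv) did not use affiliation. The divergence in (v) is at most $2T\delta^2/M=1/8$. The average loss per period is again at least $\delta/648$, which is now a constant. ∎

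## E. Supplementary Lemmas

**Lemma 6 (Karlin and Rinott 1980).** If nonnegative integrable functions on $\mathbb R^N$ satisfy $f_1(u)f_2(u')\le f_3(u\vee u')f_4(u\wedge u')$ for all $u,u'$, then $\int f_1\int f_2\le\int f_3\int f_4$.

**Lemma 7 (Standard concentration bounds).** Consider $m$ i.i.d. samples from $P$, with empirical law $\mathbb P_m$. Implied constants are absolute.

(a) (Bounded differences.) If the samples lie in the unit ball of a Hilbert space, their average is within $O(\sqrt{\log(2/p)/m})$ of its mean with probability at least $1-p$.

(b) (Dvoretzky–Kiefer–Wolfowitz.) For real samples, the same bound holds for the uniform distance between the empirical and true distribution functions.

(c) (Bernstein.) For $M$ functions $\varphi$ with $|\varphi|\le1$ and $P\varphi^2\le s^2$,

$$\mathbb E\max_\varphi|(\mathbb P_m-P)\varphi|=O\big(s\sqrt{\log(2M)/m}+\log(2M)/m\big).$$

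**Lemma 8 (Devroye and Lugosi 2001, Chapter 6).** Given laws $Q_1,\dots,Q_M$ and $m$ i.i.d. samples from any law $P$, the minimum-distance estimate $\widehat P\in\{Q_1,\dots,Q_M\}$ satisfies

$$\mathbb E\|\widehat P-P\|_1\le3\min_j\|Q_j-P\|_1+O\big(\sqrt{\log(2M)/m}\big).$$

**Lemma 9 (Myerson 1981).** Let a buyer's valuation have a positive density on a compact interval, with virtual value $\phi$. In a truthful, individually rational mechanism with allocation probability $y(v)$, his expected payment is at most $\mathbb E[\phi(v)y(v)]$. Equality holds if the lowest valuation receives zero utility.
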